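\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}

\title{A Short Proof of the Large-Sample Limit for the\\
Generalised Poisson--Dirichlet Model $\PD_\alpha^{(r)}$}
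\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the generalised Poisson--Dirichlet model $\PD_\alpha^{(r)}$, with $0<\alpha<1$ and $r>0$, Maller and Shemehsavar found the joint large-sample limit of the number of species, $K_n$, and a fixed number of components of the ``frequency of frequencies'' vector, $\bfM_n$. We give a short, self-contained proof of their theorem. Suitably normalised, the weights in the sampling formula have an explicit generating function and lie below the Sibuya probabilities, with a known total deficit. These two facts reduce the asymptotic analysis to dominated convergence in one double integral. The argument also gives the local limit of $K_n$, and asymptotic normality of the centred and normed components given $K_n=k_n$, whenever $k_n/n^\alpha\to x\in(0,\infty)$. It applies as well to $\PD(\alpha,\theta)$ with $0<\alpha<1$ and $\theta>-\alpha$.
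\end{abstract}

\section{Introduction}\label{s1}

\cite{Kingman1975} obtained a random discrete distribution, $\PD_\alpha$, by dividing the ranked jumps of an $\alpha$-stable subordinator on a time interval by their sum. It has two extensions that concern us here. One is the family $\PD(\alpha,\theta)$ of \cite{PY1997}, in which $\PD_\alpha$ is the case $\theta=0$. The other is the family $\PD_\alpha^{(r)}$ of \cite{IM2017}, in which the $r$ largest jumps are discarded before normalising. To define it for any real $r>0$, let $G$ be Gamma$(r,1)$ and, given $G$, let $(\xi_i)$ be the ranked points of a Poisson process on $(0,1)$ with intensity $G\alpha z^{-\alpha-1}\rmd z$. Then $\PD_\alpha^{(r)}$ is the law of the frequencies $\xi_i/\sum_\ell\xi_\ell$, $i\ge1$.

In gene and species sampling one draws $n$ individuals from a population with such frequencies. Let $M_{jn}$ count the species seen exactly $j$ times, and put $\bfM_n=(M_{1n},\ldots,M_{nn})$ and $K_n=\sum_jM_{jn}$. The main result of \cite{MS2023} (``MS'' below), their Theorem 2.1, gives the joint limit under $\PD_\alpha^{(r)}$ of $K_n/n^\alpha$ and the fluctuations of finitely many of the ratios $M_{jn}/K_n$. Their proof splits the sampling formula into four factors and finds the asymptotics of each. It draws on \cite{IMS2021} (``IMS'') for a local limit theorem for a triangular array, and for the fact that the limit has mass one.

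We prove the theorem directly from the sampling formula, using no asymptotic result from either paper. The simplification comes from leaving the weights in that formula untruncated, and allowing their total mass to be less than one. They then satisfy an exact identity, \eqref{pgf}, from which the limit can be read off, and an exact comparison with a fixed distribution, \eqref{defect}, which justifies taking that limit under the integral.

Section \ref{s2} states and proves the theorem for $\PD_\alpha^{(r)}$, and Section \ref{s3} carries the proof over to $\PD_\alpha$ and $\PD(\alpha,\theta)$. Earlier work, and what we owe to it, is discussed in Section \ref{s4}. The Appendix proves two short lemmas and, for completeness, the sampling formula.

\section{Limiting Distribution of $(\bfM_n,K_n)$ for $\PD_\alpha^{(r)}$}\label{s2}

Fix $\alpha\in(0,1)$ and $r>0$, and abbreviate $\kappa=\Gamma(1-\alpha)$. Let $A_{kn}$ be the set of vectors $\bfm=(m_1,\ldots,m_n)$ of nonnegative integers with $\sum_jm_j=k$ and $\sum_jjm_j=n$. The sampling formula for $\PD_\alpha^{(r)}$ (IMS, Eq.~(5.11); see also Subsection \ref{a3}) is
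\begin{equation}\label{SF}
\PP(\bfM_n=\bfm,\,K_n=k)
=n\int_0^\infty\frac{\Gamma(r+k)\lambda^{\alpha k}}{\Gamma(r)\Psi(\lambda)^{r+k}}
\prod_{j=1}^n\frac{F_j(\lambda)^{m_j}}{m_j!}\,\frac{\rmd\lambda}{\lambda},
\qquad \bfm\in A_{kn},
\end{equation}
where
\begin{equation}\label{PsiF}
\Psi(\lambda)=1+\alpha\int_0^1(1-e^{-\lambda z})z^{-\alpha-1}\rmd z,
\qquad
F_j(\lambda)=\frac{\alpha}{j!}\int_0^\lambda e^{-z}z^{j-\alpha-1}\rmd z .
\end{equation}
The first formula in \eqref{PsiF} defines $\Psi$ as an entire function, with $\Psi(0)=1$.

The centring constants are the Sibuya probabilities $q_j$, $j\in\N$. They are given, together with their generating function (the binomial series), by
\begin{equation}\label{qdef}
q_j=\frac{\alpha\Gamma(j-\alpha)}{j!\,\Gamma(1-\alpha)},
\qquad
\sum_{j\ge1}q_js^j=1-(1-s)^\alpha,\quad |s|\le1 .
\end{equation}
Fix $J\in\N$, let $\bfq=(q_1,\ldots,q_J)^T$, and set
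\[
\bfZ_n=n^{\alpha/2}\Big(\frac{M_{jn}}{K_n}-q_j\Big)_{1\le j\le J},
\qquad
\bfQ=\mathrm{diag}(\bfq)-\bfq\bfq^T .
\]
Multiplying out shows that the covariance matrix $\bfQ$ has an inverse, with entries
\begin{equation}\label{Qinv}
(\bfQ^{-1})_{ij}=\frac{\mathbf 1_{\{i=j\}}}{q_j}+\frac1{1-q_1-\cdots-q_J}.
\end{equation}

Let $(S_x)_{x\ge0}$ be the driftless stable subordinator with L\'evy measure $\Pi(\rmd z)=\alpha z^{-\alpha-1}\rmd z/\kappa$, so that $\EE e^{\rmi uS_x}=e^{-x(-\rmi u)^\alpha}$. It is classical that, for $x>0$, $S_x$ has a continuous density $f_{S_x}$ which is strictly positive on $(0,\infty)$ \citep{Zolotarev1986}. Let $Y_x(\lambda)$ be what remains of $S_x$ after the jumps exceeding $\lambda\wedge1$ are removed. It too has a continuous density, $f_{Y_x(\lambda)}$, as the proof of Lemma \ref{L2} shows. Define
\begin{equation}\label{gdef}
g(x)=\frac{x^{r-1}}{\Gamma(r)\kappa^r}\int_0^\infty
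e^{-x(\lambda^{-\alpha}\vee1)/\kappa}f_{Y_x(\lambda)}(1)\,
\frac{\rmd\lambda}{\lambda^{\alpha r+1}},\qquad x>0 .
\end{equation}

\begin{theorem}\label{T1}
Let the sample come from $\PD_\alpha^{(r)}$, with $0<\alpha<1$, $r>0$ and $J\in\N$ fixed. Then $g$ is a strictly positive probability density on $(0,\infty)$, and the following hold.

\smallskip\noindent
{\rm(i)} For all $\bfa\in\R^J$ and $c>0$, with vector inequalities read componentwise,
\begin{equation}\label{main}
\lim_{n\to\infty}\PP\Big(\bfZ_n\le\bfa,\ \frac{K_n}{n^\alpha}\le c\Big)
=\int_{\bfy\le\bfa}\int_0^c
\frac{x^{J/2}e^{-\frac x2\bfy^T\bfQ^{-1}\bfy}}{\sqrt{(2\pi)^J\det(\bfQ)}}\,
g(x)\,\rmd x\,\rmd\bfy .
\end{equation}
{\rm(ii)} If the positive integers $k_n$ satisfy $k_n/n^\alpha\to x\in(0,\infty)$, then $n^\alpha\PP(K_n=k_n)\to g(x)<\infty$, and the distribution of $\bfZ_n$ given $K_n=k_n$ converges weakly to $N(\mathbf 0,\bfQ/x)$.
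\end{theorem}

\noindent{\bf Remark.}\
With \eqref{gdef} substituted, \eqref{main} is Eq.~(2.8) of MS. They specify $\bfQ$ through its inverse, and their Eq.~(2.7) is our \eqref{Qinv}. (For $J\ge2$ their entry $Q_1$ must be read from the same formula as $Q_2,\ldots,Q_J$, as it is in their proof.) Their conditional assertion can be understood as conditioning in the limit law, or as conditioning before the limit is taken. Part (i) gives the first version and Part (ii) the second.

\medskip
\noindent{\bf Proof of Theorem \ref{T1}:}\
We work with the weights
\[
p_j(\lambda)=\frac{\lambda^\alpha F_j(\lambda)}{\Psi(\lambda)}
=\frac{\alpha}{\Psi(\lambda)}\int_0^1e^{-\lambda z}\frac{(\lambda z)^j}{j!}z^{-\alpha-1}\rmd z,
\qquad\lambda>0,
\]
for \emph{all} $j\in\N$. Summing the exponential series gives
\begin{equation}\label{pgf}
\sum_{j\ge1}p_j(\lambda)s^j=1-\frac{\Psi(\lambda(1-s))}{\Psi(\lambda)},\qquad|s|\le1 .
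\end{equation}
Since $\alpha\int_0^\infty(1-e^{-\lambda z})z^{-\alpha-1}\rmd z=\kappa\lambda^\alpha$, and the contribution from $z>1$ lies in $[0,1]$, we have
\begin{equation}\label{Psib}
\kappa\lambda^\alpha\le\Psi(\lambda)\le1+\kappa\lambda^\alpha .
\end{equation}
Also $F_j(\lambda)\le F_j(\infty)=\kappa q_j$. Hence, taking $s=1$ in \eqref{qdef} and \eqref{pgf},
\begin{equation}\label{defect}
p_j(\lambda)\le q_j\quad\text{for all }j,
\qquad\text{and}\qquad
\sum_{j\ge1}\big(q_j-p_j(\lambda)\big)=\frac1{\Psi(\lambda)} .
\end{equation}

We prove Part (ii) first. Write $k=k_n$, fix $\bft\in\R^J$, put $t_j=0$ for $j>J$, and let
\[
\bfW_n=\sqrt{K_n}\Big(\frac{M_{jn}}{K_n}-q_j\Big)_{1\le j\le J},
\qquad
\phi_n(u,\lambda)=\sum_{j\ge1}p_j(n\lambda)\,e^{\rmi uj/n+\rmi t_j/\sqrt k}.
\]
As a function of $u$, $\phi_n(u,\lambda)^k$ is an absolutely convergent Fourier series of period $2\pi n$. By the multinomial theorem, its coefficient of $e^{\rmi u}$ is
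\[
k!\sum_{\bfm\in A_{kn}}\prod_{j=1}^n
\frac{\big(p_j(n\lambda)e^{\rmi t_j/\sqrt k}\big)^{m_j}}{m_j!}
=\frac1{2\pi n}\int_{-\pi n}^{\pi n}e^{-\rmi u}\phi_n(u,\lambda)^k\,\rmd u .
\]
So \eqref{SF}, with $\lambda$ replaced by $n\lambda$, yields
\begin{equation}\label{inv}
n^\alpha\EE\big(e^{\rmi\bft^T\bfW_n};K_n=k\big)
=\frac1{2\pi}\int_0^\infty\!\!\int_{-\pi n}^{\pi n}
w_n(\lambda)\,e^{-\rmi u}\,e^{-\rmi\sqrt k\,\bft^T\bfq}\phi_n(u,\lambda)^k\,\rmd u\,\frac{\rmd\lambda}\lambda ,
\end{equation}
where
\[
w_n(\lambda)=\frac{n^\alpha\,\Gamma(r+k)}{\Gamma(r)\,k!\,\Psi(n\lambda)^r}.
\]
By \eqref{Psib} and $\Gamma(r+k)/k!\sim k^{r-1}$, there is a constant $C$, independent of $n$ and $\lambda$, such that
\begin{equation}\label{wn}
w_n(\lambda)\le C\lambda^{-\alpha r},
\qquad\text{and}\qquad
w_n(\lambda)\to\frac{x^{r-1}}{\Gamma(r)\kappa^r}\,\lambda^{-\alpha r}.
\end{equation}
The limit of the rest of the integrand involves
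\begin{equation}\label{chi}
\chi_{x,\lambda}(u)=\exp\Big(-\frac{x\,\Psi(-\rmi u\lambda)}{\kappa\lambda^\alpha}\Big),
\end{equation}
as described in the next two lemmas. Both are proved in the Appendix.

\begin{lemma}\label{L1}
Let $k/n^\alpha\to x\in(0,\infty)$. For each $u\in\R$ and $\lambda>0$,
\begin{equation}\label{lim}
e^{-\rmi\sqrt k\,\bft^T\bfq}\phi_n(u,\lambda)^k\to e^{-\frac12\bft^T\bfQ\bft}\chi_{x,\lambda}(u).
\end{equation}
Moreover there are $b>0$ and $n_0$ such that, for all $n\ge n_0$, $|u|\le\pi n$ and $\lambda>0$,
\begin{equation}\label{dom}
|\phi_n(u,\lambda)|^k\le e^{-b|u|^\alpha}(1+b\lambda^{-\alpha})^{-r-1}.
\end{equation}
\end{lemma}

\begin{lemma}\label{L2}
For all $x>0$ and $\lambda>0$,
\begin{equation}\label{dens}
\frac1{2\pi}\int_\R e^{-\rmi u}\chi_{x,\lambda}(u)\,\rmd u
=e^{-x(\lambda^{-\alpha}\vee1)/\kappa}f_{Y_x(\lambda)}(1).
\end{equation}
The function $g$ is strictly positive and has integral $1$.
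\end{lemma}

By \eqref{wn} and \eqref{dom}, the integrand in \eqref{inv} is dominated by
\[
Ce^{-b|u|^\alpha}\lambda^{\alpha-1}(\lambda^\alpha+b)^{-r-1},
\]
which is integrable with respect to $\rmd u\,\rmd\lambda$ on $\R\times(0,\infty)$. Dominated convergence, with \eqref{wn}, \eqref{lim} and \eqref{dens}, shows that $g(x)<\infty$ and
\begin{equation}\label{local}
n^\alpha\EE\big(e^{\rmi\bft^T\bfW_n};K_n=k\big)\to e^{-\frac12\bft^T\bfQ\bft}g(x).
\end{equation}
Taking $\bft=\mathbf 0$ gives $n^\alpha\PP(K_n=k)\to g(x)>0$. Dividing \eqref{local} by this and applying L\'evy's continuity theorem, we see that the law of $\bfW_n$ given $K_n=k$ tends to $N(\mathbf 0,\bfQ)$. On that event $\bfZ_n=(n^\alpha/k)^{1/2}\bfW_n$, so Part (ii) follows.

For Part (i), define for $x>0$
\[
g_n(x)=n^\alpha\PP\big(K_n=\lceil xn^\alpha\rceil\big),
\qquad
H_n(x)=\PP\big(\bfZ_n\le\bfa\mid K_n=\lceil xn^\alpha\rceil\big),
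\]
with $H_n(x)=0$ if $g_n(x)=0$. The probability in \eqref{main} equals $\int_0^{c_n}H_n(x)g_n(x)\,\rmd x$, where $c_n=\lfloor cn^\alpha\rfloor/n^\alpha\to c$. By Part (ii) the probability densities $g_n$ converge pointwise to the probability density $g$, and so in $L^1$ by Scheff\'e's lemma. Also $0\le H_n\le1$ and $H_n(x)\to\PP(N(\mathbf 0,\bfQ/x)\le\bfa)$. The integral therefore tends to $\int_0^c\PP(N(\mathbf 0,\bfQ/x)\le\bfa)\,g(x)\,\rmd x$, which is the right side of \eqref{main}.
\halmos

\section{Large Sample Limits for $\PD_\alpha$ and $\PD(\alpha,\theta)$}\label{s3}

For these models the weights are the $q_j$ themselves, corresponding to $\lambda=\infty$ above, and there is no integral over $\lambda$. We thus recover Theorems 3.1 and 4.2 of MS. The Mittag-Leffler variable $L_\alpha=S_1^{-\alpha}$ has density $f_{L_\alpha}(x)=f_{S_x}(1)/(\alpha x)$ and moments $\EE L_\alpha^p=\Gamma(p+1)/\Gamma(p\alpha+1)$, $p>-1$ \citep{Pitman2006}. So for $\theta>-\alpha$,
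\[
g_{\alpha,\theta}(x)=\frac{\Gamma(\theta+1)}{\Gamma(\theta/\alpha+1)}\,x^{\theta/\alpha}f_{L_\alpha}(x),\qquad x>0,
\]
is a strictly positive probability density.

\begin{theorem}\label{T2}
Let the sample come from $\PD(\alpha,\theta)$, with $0<\alpha<1$, $\theta>-\alpha$ and $J\in\N$ fixed. Then Parts {\rm(i)} and {\rm(ii)} of Theorem \ref{T1} hold with $g_{\alpha,\theta}$ in place of $g$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{T2}:}\
The sampling formula of \cite{Pitman1995} reads
\[
\PP(\bfM_n=\bfm,\,K_n=k)
=\frac{n!\,\Gamma(\theta+1)\Gamma(\theta/\alpha+k)}{\alpha\,\Gamma(\theta/\alpha+1)\Gamma(n+\theta)}
\prod_{j=1}^n\frac{q_j^{m_j}}{m_j!},\qquad\bfm\in A_{kn}.
\]
Define $\phi_n(u,\infty)$ by putting $q_j$ for $p_j(n\lambda)$ in $\phi_n(u,\lambda)$. The left side of \eqref{inv} now equals
\[
\frac{\Gamma(\theta+1)}{\alpha\,\Gamma(\theta/\alpha+1)}
\times\frac{n^\alpha\Gamma(n)\Gamma(\theta/\alpha+k)}{\Gamma(n+\theta)\,k!}
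\times\frac1{2\pi}\int_{-\pi n}^{\pi n}e^{-\rmi u}e^{-\rmi\sqrt k\,\bft^T\bfq}\phi_n(u,\infty)^k\,\rmd u .
\]
When $k/n^\alpha\to x$ the middle factor tends to $x^{\theta/\alpha-1}$. By \eqref{qdef}, the expansion \eqref{expand} in the proof of Lemma \ref{L1} holds for $\phi_n(u,\infty)$ with $\eta=\lim_nk(1-e^{\rmi u/n})^\alpha=x(-\rmi u)^\alpha$. Hence \eqref{lim} holds with $\chi_{x,\infty}(u)=\EE e^{\rmi uS_x}$. Letting $\lambda\to\infty$ in \eqref{dom} (with $r=1$, say) and using \eqref{defect} gives $|\phi_n(u,\infty)|^k\le e^{-b|u|^\alpha}$. So the last factor tends to $e^{-\frac12\bft^T\bfQ\bft}f_{S_x}(1)$. This proves \eqref{local} with $g_{\alpha,\theta}$ for $g$, and both parts follow from \eqref{local} as before.
\halmos

\section{Discussion}\label{s4}

The limit laws in Theorems \ref{T1} and \ref{T2} are those of MS, whose paper appeared in revised form as \cite{MS2024}. The marginal limit of $K_n/n^\alpha$ is due to IMS for $\PD_\alpha^{(r)}$, and is in \cite{Pitman2006}, with its local form, for $\PD(\alpha,\theta)$. Our contribution is the proof. From MS and IMS we keep the starting point \eqref{SF}, the rescaling of $\lambda$ by $n$, the use of Fourier inversion, and the idea that a limit of mass one allows local limits to be integrated.

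MS separate the first $J$ counts from the others, and renormalise $F_{J+1},\ldots,F_n$ to a probability distribution. They then need a Stirling expansion of a multinomial probability, a determinant evaluation, second order estimates of $\sum_{j\le n}F_j(n\lambda)$ by way of Poisson tails, and an adaptation of the local limit theorem of IMS to the resulting array. These steps are not needed here. Weights with $j>n$ cannot affect the coefficient extracted in \eqref{inv}, so they can be kept, and \eqref{pgf} is then exact. The normal and the truncated stable parts of the limit come from one Taylor expansion, and the two bounds in \eqref{two} control all $u$ and $\lambda$ together. The total mass is found by a change of variables.

Finding the characteristic function of one sum, conditioned on another, by inverting in a single variable is a classical device; see \cite{Holst1979} and \cite{Janson2001}. Identity \eqref{pgf} is a form of the standard compound Poisson description of a Poisson process time-changed by a subordinator. For that description, and the role of the Sibuya law in stable partitions, see \cite{Pitman1997,Pitman2006}. The relation between truncated and untruncated densities in the proof of Lemma \ref{L2} is the simplest case of a result of \cite{Covo2009}, which MS also use.

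The closest later work is \cite{MS2026}. For sampling formulae of product form, they express the conditional moment generating function of the spectrum through a ratio of local probabilities for tilted and untilted arrays truncated at $n$. They use this to derive the conditional normality again in that setting, and they suggest that the method can be adapted to mixtures such as \eqref{SF}. Our proof shares with theirs the use of a transform on the event $\{K_n=k\}$. By a different route, based on martingales, \cite{BF2026} prove a Gaussian limit in $\ell^2$ for the whole sequence $\sqrt{K_n}(M_{jn}/K_n-q_j)_{j\ge1}$ under $\PD(\alpha,\theta)$. We have treated only a fixed number of components, and have not considered the Ewens model or the limits in $r$ that MS also study.

\section{Appendix: Proofs of Lemmas \ref{L1} and \ref{L2} and of \eqref{SF}}\label{app}

\subsection{Proof of Lemma \ref{L1}}

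For \eqref{lim}, fix $u$ and $\lambda$ and use \eqref{pgf} to write
\[
\phi_n(u,\lambda)=1-\frac{\Psi\big(n\lambda(1-e^{\rmi u/n})\big)}{\Psi(n\lambda)}
+\sum_{j=1}^Jp_j(n\lambda)e^{\rmi uj/n}\big(e^{\rmi t_j/\sqrt k}-1\big).
\]
By \eqref{Psib} and the continuity of $\Psi$, the fraction multiplied by $k$ tends to $\eta:=x\Psi(-\rmi u\lambda)/(\kappa\lambda^\alpha)$. By \eqref{Psib} and \eqref{defect}, $p_j(n\lambda)e^{\rmi uj/n}=q_j+O(1/k)$ for $j\le J$. Thus
\begin{equation}\label{expand}
\phi_n(u,\lambda)=1+\frac{\rmi\,\bft^T\bfq}{\sqrt k}
-\frac1k\Big(\eta+\frac12\sum_{j=1}^Jq_jt_j^2\Big)+o\Big(\frac1k\Big).
\end{equation}
Since $\log(1+z)=z-z^2/2+O(|z|^3)$ as $z\to0$,
\[
k\log\phi_n(u,\lambda)-\rmi\sqrt k\,\bft^T\bfq
\to-\eta-\frac12\sum_{j=1}^Jq_jt_j^2+\frac12(\bft^T\bfq)^2
=-\eta-\frac12\bft^T\bfQ\bft ,
\]
which proves \eqref{lim}.

For \eqref{dom}, consider the fixed function $h(\omega)=\sum_{j>J}q_je^{\rmi j\omega}$, for which $h(0)>0$. By \eqref{qdef}, $h(\omega)=h(0)-(-\rmi\omega)^\alpha+O(|\omega|)$ as $\omega\to0$, so
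\[
\frac{h(0)-|h(\omega)|}{|\omega|^\alpha}\to\cos(\pi\alpha/2)>0 .
\]
On $0<|\omega|\le\pi$ this ratio is continuous, and it is positive because the first two terms of $h(\omega)$ have different arguments. It is therefore at least $2\delta$ there, for some $\delta>0$.

Put $\veps=1/\Psi(n\lambda)$. By \eqref{defect} the weights $p_j(n\lambda)$ sum to $1-\veps$, and replacing them by the $q_j$ changes $\phi_n$ by at most $\veps$. So, for $|u|\le\pi n$,
\begin{equation}\label{two}
|\phi_n|\le1-\veps
\qquad\text{and}\qquad
|\phi_n|\le\veps+\sum_{j=1}^Jq_j+|h(u/n)|\le1+\veps-2\delta|u/n|^\alpha .
\end{equation}
Averaging these bounds gives $|\phi_n|\le1-\delta|u/n|^\alpha$. The first bound and \eqref{Psib} give $|\phi_n|\le(1+(n\lambda)^{-\alpha}/\kappa)^{-1}$. Raise each of these two estimates to the power $k/2$ and multiply. When $k\ge2r+2$, Bernoulli's inequality with exponent $k/(2r+2)$ then gives
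\[
|\phi_n(u,\lambda)|^k\le
\exp\Big(-\frac{\delta k}{2n^\alpha}|u|^\alpha\Big)
\Big(1+\frac{k}{(2r+2)\kappa n^\alpha}\,\lambda^{-\alpha}\Big)^{-r-1}.
\]
As $k/n^\alpha\to x>0$, this proves \eqref{dom}.
\halmos

\subsection{Proof of Lemma \ref{L2}}

Let $\Delta_x$ be the largest jump of $S$ on $[0,x]$. Jumps exceeding $\lambda$ arrive at rate $\lambda^{-\alpha}/\kappa$, independently of the smaller ones. Hence, by \eqref{PsiF} and \eqref{chi},
\[
\chi_{x,\lambda}(u)
=\exp\Big(-\frac{x\lambda^{-\alpha}}\kappa-x\int_0^\lambda(1-e^{\rmi uz})\,\Pi(\rmd z)\Big)
=\EE\big(e^{\rmi uS_x};\Delta_x\le\lambda\big).
\]
This is integrable in $u$, by \eqref{lim} and \eqref{dom}. So the measure $\PP(S_x\in\rmd y,\,\Delta_x\le\lambda)$ has the continuous density
\begin{equation}\label{rho}
\rho_{x,\lambda}(y)=\frac1{2\pi}\int_\R e^{-\rmi uy}\chi_{x,\lambda}(u)\,\rmd u .
\end{equation}
For $\lambda\le1$ that measure is $e^{-x\lambda^{-\alpha}/\kappa}$ times the law of $Y_x(\lambda)$. This gives both the existence of a continuous $f_{Y_x(\lambda)}$ and \eqref{dens}. For $\lambda\ge1$, the condition $\Delta_x\le\lambda$ holds automatically when $S_x\le1$. By continuity, then,
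\[
\rho_{x,\lambda}(1)=\rho_{x,1}(1)=f_{S_x}(1)>0,\qquad\lambda\ge1 .
\]
Since $Y_x(\lambda)=Y_x(1)$ for these $\lambda$, this completes the proof of \eqref{dens}. It also shows that $g(x)>0$.

Finally, $\chi_{x,\lambda}(u)=\chi_{x\lambda^{-\alpha},1}(u\lambda)$, so \eqref{rho} gives $\rho_{x,\lambda}(1)=\lambda^{-1}\rho_{x\lambda^{-\alpha},1}(1/\lambda)$. By Tonelli's theorem and the substitutions $v=x\lambda^{-\alpha}$, $y=1/\lambda$,
\[
\Gamma(r)\kappa^r\int_0^\infty g(x)\,\rmd x
=\int_0^\infty v^{r-1}\int_0^\infty\rho_{v,1}(y)\,\rmd y\,\rmd v
=\int_0^\infty v^{r-1}e^{-v/\kappa}\,\rmd v=\Gamma(r)\kappa^r .
\]
Thus $g$ has integral $1$.
\halmos

\subsection{Proof of \eqref{SF}}\label{a3}

This is the usual Poissonisation argument. Take $G$ and $\xi=(\xi_i)$ as in Section \ref{s1}, and put $T=\sum_i\xi_i$. Given $(G,\xi)$, let the $N_i$ be independent Poisson$(\lambda\xi_i)$ variables. For $\bfm\in A_{kn}$, let $B_\lambda$ be the event that exactly $m_j$ of the $N_i$ equal $j$, for $1\le j\le n$, and that none exceeds $n$. Given also that they sum to $n$, the $N_i$ are multinomial, so
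\[
\PP(B_\lambda\mid\xi)=e^{-\lambda T}\frac{(\lambda T)^n}{n!}\,\PP(\bfM_n=\bfm\mid\xi),
\qquad\text{whence}\qquad
\PP(\bfM_n=\bfm)=n\int_0^\infty\PP(B_\lambda)\,\frac{\rmd\lambda}\lambda .
\]
Given only $G$, the marking theorem shows that the counts $\#\{i:N_i=j\}$, $j\ge1$, are independent Poisson variables with means $G\lambda^\alpha F_j(\lambda)$. These means sum to $G(\Psi(\lambda)-1)$. Hence
\[
\PP(B_\lambda)=\EE\big(G^ke^{-G(\Psi(\lambda)-1)}\big)\,\lambda^{\alpha k}\prod_{j=1}^n\frac{F_j(\lambda)^{m_j}}{m_j!}.
\]
The expectation equals $\Gamma(r+k)/\big(\Gamma(r)\Psi(\lambda)^{r+k}\big)$, and \eqref{SF} follows.
\halmos

\end{document}
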